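# A SHORT PROOF OF SELECTION CONSISTENCY OF THE ITERATED LASSO FOR RIGHT CENSORED DATA UNDER THE SPARSE RIESZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma and Du (2012) studied an iterated Lasso for partly linear regression with a right censored response and a diverging number $p$ of linear covariates. We give a short, self-contained proof of its selection consistency. The assumptions are a fixed number of nonzero coefficients bounded away from zero, scores that are subgaussian at the root-$n$ scale, and the sparse Riesz condition. The tuning parameter is $o(n)$ and at least an explicit multiple of $\sqrt{n\log p}$. We minimize the Lasso criterion under a cap on the number of false positives and show that the cap is not reached. This one lemma handles the initial estimate and, with the cap equal to one, all later iterations. The published statement leaves out the lower bound on the tuning parameter. An example shows that such a bound is needed and that its constant cannot be arbitrarily small.

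**Key words and phrases:** Iterated Lasso, right censored data, selection consistency, semiparametric regression, sparse Riesz condition.

## 1. Introduction

Let $T$ be a possibly transformed event time, and let $\Gamma$ be a censoring time on the same scale. The data are $n$ independent copies of $(Y,\delta,X,Z)$, where $Y=\min(T,\Gamma)$ and $\delta=I_{[T\le\Gamma]}$. The covariate $X\in\mathbb R^p$ has dimension $p\to\infty$, and $Z$ has fixed dimension. The partly linear model is

$$T_i=\alpha+X_i^T\boldsymbol\beta_0+\eta(Z_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

with a sparse vector $\boldsymbol\beta_0$ and a smooth function $\eta$. Ma and Du (2012) fitted (1.1) by Kaplan-Meier weighted least squares with a sieve for $\eta$. They selected variables by a Lasso followed by adaptive Lasso steps (Zou (2006)). Their main result, Theorem 2, states that the adaptive step recovers the signs of $\boldsymbol\beta_0$ with probability tending to one. Their Theorem 1 concerns the size and accuracy of the initial Lasso.

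The difficulty in such results is a circularity. The sparse Riesz condition (SRC) controls the design only on sparse vectors, so it cannot be applied to the Lasso error until the Lasso is known to be sparse. The usual bound on the sparsity of the Lasso, in turn, requires a bound on its error.

There are two established ways around this. Zhang and Huang (2008), from whom Ma and Du take the SRC, follow the Lasso path and use its continuity to keep the selected model small; see also Bellec and Zhang (2022). Bickel, Ritov, and Tsybakov (2009) place the error in a cone, split it into blocks of decreasing coordinates, and derive a restricted eigenvalue bound. The selected variables can then be counted as in Belloni and Chernozhukov (2013); Foucart (2022) has related bounds under restricted isometry conditions. For the adaptive step, Huang, Ma, and Zhang (2008) and Zhou, van de Geer, and Bühlmann (2009) solve the optimality equations on the true support and check the remaining coordinates. General weighted Lassos are analyzed through cone conditions by van de Geer, Bühlmann, and Zhou (2011) and Huang and Zhang (2012).

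We remove the circularity by allowing at most $m$ false positives in the minimization. The minimizer is then sparse by definition, so the SRC applies to it. The usual count shows that it has fewer than $m$ false positives. Any one further variable was therefore free to enter, and so the minimizer solves the unrestricted problem.

The ingredients of this argument have precedents. Counting false positives through the optimality conditions and the largest sparse eigenvalue is standard in the work just cited. That a minimizer below a rank cap solves the underlying convex problem is familiar in low-rank optimization (Journée et al. (2010)). Closest in spirit is the active set analysis of Zhao, Liu, and Zhang (2018), where coordinates enter one at a time and a count keeps the iterates sparse. McRae (2024) bounds the rank of the convex matrix Lasso first and then draws conclusions about the capped problem, the reverse of our order. Zhang (2026) obtains sharp error bounds for capped Lassos through a head and tail decomposition. We have not found the direct argument given here in the literature.

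Under the conditions of Section 2.3, the present approach has three features. (i) One deterministic lemma treats both stages, with no solution path, cone, block decomposition, or matrix inverse. (ii) It needs no larger SRC rank than Ma and Du assume, and it yields uniqueness and smaller constants. (iii) It covers all iterations at once, including their limit points.

One correction to the published statement is unavoidable. Theorem 2 of Ma and Du bounds the tuning parameter $\lambda_n$ only from above, and their Theorem 1 asks only that $\lambda_n/\sqrt{n\log p}$ stay away from zero. We show that Theorem 2 can fail even under both requirements. We therefore use the lower bound of Zhang and Huang (2008).

Section 2 describes the estimator and states the two theorems. Section 3 gives the counterexample, and Section 4 contains some remarks. All proofs are in the Appendix.

## 2. Penalized Estimation and Variable Selection

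### 2.1. Weighted least squares estimation

Order the observations so that $Y_{(1)}\le\cdots\le Y_{(n)}$. The Kaplan-Meier weights of Stute (1993) are

$$w_i=\frac{\delta_{(i)}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}},\qquad i=1,\ldots,n.$$

Let the sieve $\mathcal H_n$ be any finite-dimensional linear space of functions of $Z$. Since $\alpha$ and $\eta$ are not penalized, we work with the profiled loss

$$Q_n(\boldsymbol\beta)=\min_{\alpha\in\mathbb R,\ \eta\in\mathcal H_n}\frac12\sum_{i=1}^n w_i\big(Y_{(i)}-\alpha-X_{(i)}^T\boldsymbol\beta-\eta(Z_{(i)})\big)^2 .$$

Let $\mathbf Y$ and $\mathbf X$ be the ordered response vector and design matrix, and put $D=\mathrm{diag}(\sqrt{w_1},\ldots,\sqrt{w_n})$. Let $\Pi$ be the orthogonal projection onto the space of vectors $(\sqrt{w_i}\{\alpha+\eta(Z_{(i)})\})_{i\le n}$. With $y=(I-\Pi)D\mathbf Y$ and $U=(I-\Pi)D\mathbf X$,

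$$Q_n(\boldsymbol\beta)=\tfrac12\|y-U\boldsymbol\beta\|^2, \tag{2.1}$$

where $\|\cdot\|$ is the Euclidean norm. The score at the true value is $\xi=U^T(y-U\boldsymbol\beta_0)$.

### 2.2. Penalized variable selection

Fix $\gamma>0$ and write $\lambda=\lambda_n/n$. The iterated Lasso is computed as follows.

(S1) Let $\tilde{\boldsymbol\beta}=\hat{\boldsymbol\beta}^{(0)}$ minimize $Q_n(\boldsymbol\beta)+\lambda\sum_j|\beta_j|$.

(S2) Given $\hat{\boldsymbol\beta}^{(k-1)}$, let $\hat{\boldsymbol\beta}^{(k)}$ minimize $Q_n(\boldsymbol\beta)+\lambda\sum_j|\hat\beta_j^{(k-1)}|^{-\gamma}|\beta_j|$.

(S3) Carry out (S2) for $k=1,2,\ldots$.

An infinite weight holds its coefficient at zero. The one-step estimate of Ma and Du is $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}^{(1)}$.

The normalization in their displays is not uniform, and we fix it as follows. The parameter $\lambda_n$ is attached to $nQ_n$, as their rates and error bound require. Each weight $w_i$ is counted once, so that $U^TU$ and $-\xi$ are the Hessian and gradient of the loss at $\boldsymbol\beta_0$.

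### 2.3. Asymptotic properties

Let $A_1=\{j:\beta_{0j}\ne0\}$ and $p_1=|A_1|$. A *false positive* of a vector is a nonzero coordinate outside $A_1$. Throughout, $p\to\infty$ as $n\to\infty$, and the constants below do not depend on $n$.

(A1) The number $p_1\ge1$ is fixed, and $|\beta_{0j}|\ge\beta_*>0$ for $j\in A_1$.

(A2) The observations are iid, and the errors are iid, centered, and subgaussian.

(A3) (a) There are $K_0,\kappa>0$ with $P(|\xi_j|>t)\le K_0\exp\{-nt^2/(2\kappa^2)\}$ for all $j$ and $t>0$. (b) The covariates are uniformly bounded.

(A4) There are $0<c_*<c^*<\infty$ such that, with $C=c^*/c_*$ and with probability tending to one,

$$c_*\|\nu\|^2\le\|U\nu\|^2\le c^*\|\nu\|^2 \tag{2.2}$$

for every $\nu$ with at most $p_1^*=(3+4C)p_1$ nonzero entries.

These are the conditions of Ma and Du with two points made explicit. In (A1), the nonzero coefficients do not drift to zero. In (A3)(a), the subgaussian scale is $n^{-1/2}$, the scale that corresponds to $\lambda_n\asymp\sqrt{n\log p}$; without a scale, the condition would permit a constant bias in the score. As in their article, the effects of censoring and of the sieve enter through (A3)(a) and (A4). Our proofs do not use (A2) or (A3)(b).

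For the tuning parameter we require

$$\liminf_{n\to\infty}\frac{\lambda_n}{\sqrt{n\log p}}>2\sqrt2\,\kappa . \tag{2.3}$$

For uncensored data with $N(0,\sigma^2)$ errors and a fixed design, one can take $\kappa=\sigma\sqrt{c^*}$. Then (2.3) is the level in (2.19) of Zhang and Huang (2008), with their $c_0>0$.

#### 2.3.1. The initial estimate

Write $\tilde A_1=\{j:\tilde\beta_j\neq0\}$.

**Theorem 1.** *Assume* (A1)–(A4), *$p\to\infty$, and* (2.3). *With probability tending to one, $\tilde{\boldsymbol\beta}$ is unique and*

(a) $|\tilde A_1|\le(1+4C)p_1$;

(b) *$A_1\subset\tilde A_1$, provided that $\lambda_n/n\to0$;*

(c) $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\le4\lambda_n^2p_1/(n^2c_*^2)$.

Ma and Du have $2+4C$ in (a). In (c) they have $16$ in place of $4$, and an additional remainder term. When $\lambda_n=O(\sqrt{n\log p})$, part (c) gives their rate $\log(p)/n$.

#### 2.3.2. The iterated estimate

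**Theorem 2.** *Assume* (A1)–(A4), *$p\to\infty$,* (2.3), *and $\lambda_n/n\to0$. Then, for every fixed $\gamma>0$,*

$$P\big(\hat{\boldsymbol\beta}^{(k)}\text{ is unique and }\mathrm{sign}(\hat{\boldsymbol\beta}^{(k)})=\mathrm{sign}(\boldsymbol\beta_0)\text{ for all }k\ge1\big)\to1 .$$

*With probability tending to one, every limit point of $\{\hat{\boldsymbol\beta}^{(k)}\}_{k\ge1}$ also has the signs of $\boldsymbol\beta_0$.*

The hypotheses $\log(p)/n\to0$ and $\lambda_n=O(\sqrt{n\log p})$ of Ma and Du imply $\lambda_n/n\to0$. Their theorem, with (2.3) supplied, is thus the case $k=1$, and the whole range $p=\exp(o(n))$ is retained.

## 3. An Example

The following example shows that (2.3) cannot be weakened to positivity of the lower limit. It plays no part in the proofs of the theorems.

Let $p=\lfloor n^{3/5}\rfloor$ and $\rho=1/20$. Take independent symmetric random signs $\zeta_{ij}$, and set

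$$X_{i1}=\zeta_{i1},\qquad X_{ij}=\rho\zeta_{i1}+\zeta_{ij}\quad(j\ge2),\qquad T_i=X_{i1}+\epsilon_i .$$

The $\epsilon_i$ are standard normal, the $Z_i$ are uniform on $[0,1]$, and all of $\zeta_{ij},\epsilon_i,Z_i$ are independent. There is no censoring. The sieve has fixed dimension and is chosen independently of the signs and errors.

**Proposition 1.** *This model satisfies* (A1)–(A4) *with $p_1=1$, $c_*=1/2$, $c^*=2$, and $\kappa=21/20$, and $\log(p)/n\to0$. If $\lambda_n=\frac13\sqrt{n\log p}$, then $P(\tilde\beta_1=0)\to1$. Consequently $P(\mathrm{sign}(\hat{\boldsymbol\beta})=\mathrm{sign}(\boldsymbol\beta_0))\to0$.*

With too small a penalty, many noise variables enter the model and together absorb the effect of the one true variable. The adaptive steps cannot restore a variable once it has been dropped.

## 4. Discussion

The restricted eigenvalue route to Theorem 2 consists of a cone inequality, a block decomposition that converts the SRC into a bound on the cone, and an analysis of the adaptive step. A further count is needed for Theorem 1(a). Our proof keeps only the optimality conditions and the count, which are displays (A.2)–(A.4) below. Those who follow the Lasso path need continuity to know that the SRC may be applied; here the cap guarantees it. The proofs of Ma and Du do not appear in the printed article and we have not seen them, so our comparison is with the literature in Section 1.

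We have not determined the smallest admissible constant in (2.3). If $p$ stays bounded, our proofs apply whenever $\lambda_n/\sqrt n\to\infty$, but they do not cover $\lambda_n\asymp\sqrt n$. The case $p_1=0$ is immediate, since zero is the unique Lasso solution when $\max_j|\xi_j|<\lambda$. Finally, like Ma and Du, we assume (A3)(a) and (A4), and these must be checked for a given censoring mechanism and sieve.

## Appendix

The lemma is deterministic. Consider

$$F(\boldsymbol\beta)=\tfrac12\|y-U\boldsymbol\beta\|^2+\sum_j\mu_j|\beta_j|,\qquad \mu_j\in(0,\infty],$$

with the convention $\infty\cdot0=0$.

**Lemma 1.** *Let $a,b\in(0,\infty)$ satisfy*

$$\mu_j+|\xi_j|\le a\quad(j\in A_1),\qquad \mu_j-|\xi_j|\ge b\quad(j\notin A_1). \tag{A.1}$$

*Let $m>Cp_1a^2/b^2$ be an integer, and suppose that* (2.2) *holds for vectors with at most $p_1+m$ nonzero entries. Then $F$ has a unique minimizer. It has fewer than $m$ false positives and lies within distance $a\sqrt{p_1}/c_*$ of $\boldsymbol\beta_0$.*

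**Proof.** Let $\bar{\boldsymbol\beta}$ minimize $F$ among the vectors with at most $m$ false positives. It exists because this set is closed and $F$ is lower semicontinuous, coercive, and finite at zero. Put $h=\bar{\boldsymbol\beta}-\boldsymbol\beta_0$ and $g=U^TUh$, so that the loss has gradient $g-\xi$ at $\bar{\boldsymbol\beta}$. If coordinate $j$ can be varied freely without breaking the cap, then

$$|\xi_j-g_j|\le\mu_j,\qquad\text{and}\qquad \xi_j-g_j=\mu_j\,\mathrm{sign}(\bar\beta_j)\ \text{ if }\bar\beta_j\ne0 . \tag{A.2}$$

This applies to each $j\in A_1$ and to each false positive. By (A.1), $|g_j|\le a$ on $A_1$, and $g_j\,\mathrm{sign}(h_j)\le-b$ at each false positive. Since $h$ has at most $p_1+m$ nonzero entries,

$$c_*\|h\|^2\le\|Uh\|^2=\sum_jg_jh_j\le\sum_{j\in A_1}g_jh_j\le a\sqrt{p_1}\,\|h\| . \tag{A.3}$$

Hence $\|h\|\le a\sqrt{p_1}/c_*$ and $\|Uh\|^2\le a^2p_1/c_*$.

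The set $E=\{j\notin A_1:|g_j|\ge b\}$ contains every false positive. Suppose it had a subset $B$ of size $m$. The submatrix $U_B$ of the columns in $B$ has operator norm at most $\sqrt{c^*}$, so

$$mb^2\le\|U_B^TUh\|^2\le c^*\|Uh\|^2\le Cp_1a^2<mb^2, \tag{A.4}$$

a contradiction. Thus $|E|<m$, and the cap is not reached. Every single coordinate can therefore be varied freely, and (A.2) holds for all $j$. This says that $\xi-g$ is a subgradient of the penalty at $\bar{\boldsymbol\beta}$. Expanding the quadratic loss gives

$$F(\boldsymbol\beta)\ge F(\bar{\boldsymbol\beta})+\tfrac12\|U(\boldsymbol\beta-\bar{\boldsymbol\beta})\|^2\qquad\text{for all }\boldsymbol\beta .$$

So $\bar{\boldsymbol\beta}$ is a global minimizer, and any other has the same fitted vector $U\bar{\boldsymbol\beta}$. It then satisfies (A.2) with the same $g$, so it too is supported in $A_1\cup E$. By (2.2), it equals $\bar{\boldsymbol\beta}$. $\square$

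**Proof of Theorem 1.** By (2.3), there are $K$ and $\tau\in(0,1/2)$ such that $\tau K>\sqrt2\kappa$ and $n\lambda^2\ge K^2\log p$ for large $n$. Let $\Omega_n$ be the event that the inequalities in (A4) hold and

$$\max_j|\xi_j|\le\tau\lambda,\qquad\max_{j\in A_1}|\xi_j|\le(1-2\tau)\lambda .$$

By (A3)(a), (A4), and a union bound,

$$P(\Omega_n^c)\le o(1)+K_0\,p^{\,1-\tau^2K^2/(2\kappa^2)}+K_0\,p_1\,p^{-(1-2\tau)^2K^2/(2\kappa^2)}\to0 .$$

On $\Omega_n$, apply Lemma 1 with

$$\mu_j=\lambda,\qquad b=(1-\tau)\lambda,\qquad a=2b,\qquad m=\lfloor4Cp_1\rfloor+1,$$

noting that $p_1+m\le p_1^*$. The Lasso is unique, has at most $4Cp_1$ false positives, and satisfies $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|\le2\lambda\sqrt{p_1}/c_*$. This proves (a) and (c). If $\lambda\to0$, the last bound is eventually below $\beta_*$, which proves (b). $\square$

**Proof of Theorem 2.** Put $a_0=(2/\beta_*)^\gamma+1$. Fix $r\in(0,\beta_*/2]$ so small that $b_0=r^{-\gamma}-1$ exceeds $a_0\sqrt{Cp_1}$. Take $n$ so large that $\max(2,a_0)\lambda\sqrt{p_1}/c_*\le r$. We work on $\Omega_n$, where $\max_j|\xi_j|\le\lambda$ and $\|\hat{\boldsymbol\beta}^{(0)}-\boldsymbol\beta_0\|\le r$.

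Suppose that $\|\hat{\boldsymbol\beta}^{(k-1)}-\boldsymbol\beta_0\|\le r$. Its coordinates have absolute value at least $\beta_*/2$ on $A_1$ and at most $r$ elsewhere. The weights $\mu_j=\lambda|\hat\beta_j^{(k-1)}|^{-\gamma}$ therefore satisfy (A.1) with $a=a_0\lambda$ and $b=b_0\lambda$. Since $Cp_1a^2/b^2<1$, Lemma 1 applies with $m=1$. Thus $\hat{\boldsymbol\beta}^{(k)}$ is unique, has no false positives, and is again within $r$ of $\boldsymbol\beta_0$.

By induction, this holds for all $k\ge1$, and the last two properties pass to limit points. Because $r<\beta_*$, a vector with these two properties has the signs of $\boldsymbol\beta_0$. $\square$

**Proof of Proposition 1.** Here $w_i=1/n$, so the observations need not be ordered. Let $\zeta=(\zeta_{ij})$, $V=(I-\Pi)\zeta/\sqrt n$, and $G=V^TV$. Define

$$L\nu=\Big(\nu_1+\rho\sum_{j\ge2}\nu_j,\ \nu_2,\ldots,\nu_p\Big)^T .$$

Then $U=VL$ and $y-U\boldsymbol\beta_0=(I-\Pi)\epsilon/\sqrt n$.

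We use one standard fact (Vershynin (2018, Theorem 4.6.1)). For an absolute constant $K_1$ and any $x\ge0$, all singular values of $\zeta$ lie within $K_1(\sqrt p+x)$ of $\sqrt n$ with probability at least $1-2e^{-x^2}$. Also, $\Pi$ has bounded rank and is independent of $\zeta$, so the expected trace of $\zeta^T\Pi\zeta/n$ is $O(p/n)$. Hence, in operator norm,

$$\Delta=\|G-I\|=O_P(\sqrt{p/n}).$$

*The conditions.* We have $C=4$ and $p_1^*=19$. If $\nu$ has at most $19$ nonzero entries, then $\|L\nu-\nu\|\le\rho\sqrt{19}\|\nu\|\le\|\nu\|/4$. So (2.2) holds when $\Delta\le1/9$, which gives (A4). Given the covariates and the sieve, $\xi_j$ is centered normal with variance at most $(1+\rho)^2/n$, which gives (A3)(a). The other conditions are clear.

*The optimality equations.* We work on the event $\Delta\le1/9$. There $\tilde{\boldsymbol\beta}$ is unique, and $N=G^{-1/2}V^T\epsilon$ is conditionally a standard normal vector. Put $\theta=L(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)$, so that $\theta_j=\tilde\beta_j$ for $j\ge2$, and put

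$$q=V^T(y-U\tilde{\boldsymbol\beta})=G^{1/2}N/\sqrt n-G\theta .$$

With $\partial$ denoting the subdifferential, the Lasso optimality conditions are

$$q_1\in\lambda\,\partial|\tilde\beta_1|,\qquad q_j+\rho q_1\in\lambda\,\partial|\theta_j|\quad(j\ge2). \tag{A.5}$$

Thus $\|q\|\le2\lambda\sqrt p$. Since $\|N\|=O_P(\sqrt p)$ and $n^{-1/2}=o(\lambda)$, it follows that $\|\theta\|=O_P(\lambda\sqrt p)=o_P(1)$. We can then write $q=N/\sqrt n-\theta+R$, where

$$\|R\|_1\le\sqrt p\,\Delta\big(\|N\|/\sqrt n+\|\theta\|\big)=O_P\big(p^{3/2}\sqrt{\log p}\,/n\big)=o_P(1).$$

*The true variable is dropped.* Suppose that $\tilde\beta_1\neq0$ has sign $s$, so that $q_1=s\lambda$. Let $S_t(x)=\mathrm{sign}(x)(|x|-t)_+$, an odd, 1-Lipschitz function of $x$. By (A.5), $\theta_j=S_\lambda(N_j/\sqrt n+s\rho\lambda+R_j)$ for $j\ge2$. With $t=\sqrt n\lambda=\frac13\sqrt{\log p}$, this gives

$$s\sum_{j\ge2}\theta_j\ge\frac1{\sqrt n}\sum_{j\ge2}S_t(sN_j+\rho t)-\|R\|_1 . \tag{A.6}$$

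For each fixed $s\in\{-1,1\}$, the summands on the right are iid with variance at most one. Their mean is

$$\int_{(1-\rho)t}^{(1+\rho)t}P(N_1>x)\,dx\ge\rho t\,P(N_1>t)\sim\frac{\rho}{\sqrt{2\pi}}\,p^{-1/18}.$$

Since $p^{17/18}\asymp n^{17/30}$ dominates both $\sqrt p$ and $\sqrt n$, Chebyshev's inequality shows that the right side of (A.6) tends to infinity in probability for both signs. On the other hand, the definition of $\theta_1$ gives

$$0<|\tilde\beta_1|=s(1+\theta_1)-\rho s\sum_{j\ge2}\theta_j ,$$

so the left side of (A.6) is at most $(1+\|\theta\|)/\rho=O_P(1)$. Hence $P(\tilde\beta_1\ne0)\to0$. When $\tilde\beta_1=0$, its weight in (S2) is infinite, and $\hat\beta_1=0\neq\beta_{01}$. $\square$
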